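# The Minimax Federated Oracle Complexity of Smooth Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated empirical risk minimization with $m$ clients, where the loss is smooth and strongly convex in a $p$-dimensional parameter and its gradient is $\eta$-Hölder smooth in $d$-dimensional data. Jadbabaie, Makur, and Shah bounded the federated oracle complexity of reaching accuracy $\epsilon$ by roughly $\phi m(p/\epsilon)^{\Theta(d/\eta)}$, where $\phi$ is the communication-to-computation ratio. Their theorem requires $\eta>4d$ and several non-singularity and conditioning hypotheses. We remove these hypotheses and determine the minimax complexity for every $\eta>0$, up to factors depending only on $d$, $\eta$, and the condition number. When the sample size is large, it is
$$\Theta\!\left(\phi m\left(1+\frac{\log(p/\epsilon)}{\log(2\phi m)}\right)+\frac1m\left(\frac p\epsilon\right)^{d/(2\eta+d)}\right),$$
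and we give the formula for every sample size. The lower bound holds for all randomized algorithms, in every dimension $p$, even with messages of unlimited length. The upper bound combines randomized cubature with variance reduction, and uses ordinary $p$-dimensional messages under a mild lower bound on $p$. In the regime studied by those authors, with parameters polynomial in $m$, a constant number of communication rounds suffices and the complexity is $\Theta(\phi m)$.

## I. Introduction

Training a model by *empirical risk minimization* (ERM) means solving
$$\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)\triangleq\frac1n\sum_{i=1}^n f(x^{(i)};\theta),\tag{1}$$
for a loss $f$ and samples $x^{(i)}\in[0,1]^d$. Most complexity bounds treat the summands as unrelated functions. Jadbabaie, Makur, and Shah [2] observed that if $\nabla_\theta f$ is $\eta$-Hölder smooth in $x$, then gradients on a grid of virtual samples can replace gradients at the data. This gives an oracle complexity of $\tilde O((p/\epsilon)^{d/(2\eta)})$. Later work accelerated the method [3] and widened the admissible range of $d$ [4], with the same exponent.

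In [1], the same three authors carried the idea into federated learning. They proved upper bounds only. This paper finds the optimal complexity in their framework.

### A. Federated Learning

A server coordinates $m$ clients. Client $c$ holds $s$ samples $x^{(c,1)},\dots,x^{(c,s)}$, so $n=ms$, and different clients may hold unrelated data. The *federated oracle complexity* $\Gamma$ of [1] charges one unit for each parallel gradient computation and $\phi m$ units for each round of client-to-server communication.

The main theorem of [1] concerns the algorithm $\mathsf{FedLRGD}$, in which clients express their gradients as weighted sums of gradients at $r$ server samples. It gives $\Gamma=r^2+rs+rS+\phi mr$, where $S$ is logarithmic in $p/\epsilon$ and
$$r=\Theta\big((p/\epsilon)^{d/(2\eta-(4\alpha+4)d)}\big).\tag{2}$$
Here $\alpha\ge1$ is a conditioning exponent, and $\eta>(2\alpha+2)d$ is required. The benchmark in [1] is Federated Averaging [5].

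Stronger benchmarks exist. At constant condition number, distributed gradient descent has $\Gamma=O((s+\phi m)\log(p/\epsilon))$. The distributed version of SVRG [6] due to Lee, Lin, Ma, and Yang [7] saves a further factor of $\log s$. However, it partitions the data at random and places a second random sample on every machine. Hannah, Liu, O'Connor, and Yin [8] obtain the analogous saving on one machine, and prove it optimal among oblivious linear iterative methods. All of these methods make full passes over the data.

Lower bounds are known for distributed algorithms with structural restrictions [7], [9], for general finite sums [10], and for stochastic oracles with intermittent communication [11], [12]. They do not impose smoothness in the data.

### B. Main Contributions

1. We give a deterministic strengthening of [1, Theorem 2] that holds for all $\eta>0$ without its auxiliary hypotheses (Theorem 1). It lowers the exponent in (2) to $d/(2\eta)$ and uses $\lceil r/p\rceil$ rounds in place of $r$.
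2. We give a randomized algorithm, $\mathsf{FedCub}$, for arbitrarily distributed data (Theorem 2). It achieves a logarithmic saving like that of [7]. It also replaces a pass over the local data by $O(1+(p/\epsilon)^{d/(2\eta+d)}/m)$ gradient computations per client.
3. We prove a matching lower bound for all randomized algorithms (Theorem 3). This determines the minimax complexity (Theorem 4), which is our main result.

The upper bounds build on known ideas. Interpolated gradients come from [2], [4], and polynomial summaries of distributed data appear in [13]. Our inner loop is SVRG with a small step, as in [7], [8]. The exponent $d/(2\eta+d)$ comes from Bakhvalov's theory of randomized integration [14]. For related control variates and gradient reuse on a single machine, see [15], [16]. The new elements are the federated combination and the lower bound that shows it cannot be improved.

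### C. Outline

Section II sets up the problem, and Section III presents the algorithms and results. Sections IV, V, and VI prove the approximation lemmas, the upper bounds, and the lower bound, respectively. Section VII concludes. The appendix proves the comparison results.

## II. Formal Setup

### A. Notational Preliminaries

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\nabla$ for the gradient in $\theta$. Logarithms are natural. The minimizer of $F$ is $\theta^\star$, and $F_*=F(\theta^\star)$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d$, $\eta$, and the condition number $\kappa$.

### B. Assumptions on Loss Function

We keep only the first three assumptions of [1].

1. **Smoothness in parameter:** $\nabla f(x;\cdot)$ is $L_1$-Lipschitz for every $x$.
2. **Strong convexity:** $f(x;\cdot)$ is $\mu$-strongly convex for every $x$. We set $\kappa=L_1/\mu$.
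3. **Smoothness in data:** Let $l=\lceil\eta\rceil-1$. For every $\theta$, each coordinate $g_i$ of $\nabla f(\cdot;\theta)$ is $l$ times differentiable, and each partial derivative of order $l$ satisfies
$$|\partial^vg_i(x)-\partial^vg_i(x')|\le L_2\|x-x'\|_1^{\eta-l}.$$

Except in Theorem 1, we also require $F(0)-F_*\le pL_2^2/\mu$. This is the scaling $O(p)$ of [1, Proposition 1], and it can always be arranged by enlarging $L_2$. A loss and a data set satisfying these conditions form an *admissible instance*. Define
$$\Lambda\triangleq\frac{pL_2^2}{\mu\epsilon},\qquad a\triangleq\frac{d}{2\eta+d}.$$
We assume throughout that $\Lambda>8$ and $\phi\ge1$.

Replacing $f(x;\theta)$ by $\mu(pL_2^2)^{-1}f(x;L_2\sqrt p\,\theta/\mu)$ does not change any complexity. We therefore work in units where
$$\mu=1,\qquad L_1=\kappa,\qquad L_2=p^{-1/2},\qquad \epsilon=1/\Lambda.$$
Admissible instances then have $F(0)-F_*\le1$, and hence $\|\theta^\star\|^2\le2$.

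### C. Discussion of Assumptions

The conditioning hypothesis of [1] requires the $r\times r$ matrices $G=(g_i(y^{(j)};\vartheta^{(k)}))_{j,k}$ to satisfy $\|G^{-1}\|_{\mathrm{op}}\le r^\alpha$. This conflicts with smoothness. Applying [1, Theorem 1] with rank $r-1$ gives $\sigma_{\min}(G)=O(r^{1-\eta/d})$. So when $\eta>(2\alpha+2)d$, the hypothesis fails for all large $r$. Removing it is therefore necessary for an asymptotic result.

In [1], the server holds $r$ samples, which may be simulated. Our server holds no training samples. As in [2]–[4], the oracle may instead be called at virtual points of $[0,1]^d$.

### D. Federated Oracle Complexity

An algorithm knows the parameters above and learns about $f$ only through the oracle $(x,\theta)\mapsto\nabla f(x;\theta)$. It follows a fixed schedule of epochs, with all clients active. Epoch $t$ has three phases:

1. The server broadcasts, at no cost.
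2. Each party makes at most $b_t$ adaptive oracle calls.
3. Optionally there is an *upload*, in which each client sends the server one vector in $\mathbb R^p$.

At the end, the server outputs $\hat\theta$.

**Definition 1** (Federated Oracle Complexity [1])**.** An algorithm with $R$ uploads and $b=\sum_tb_t$ has complexity $\Gamma=b+\phi mR$.

An algorithm is *$\epsilon$-accurate* if $\mathbb E[F(\hat\theta)]-F_*\le\epsilon$ on every admissible instance. The *minimax complexity* $\Gamma^*$ is the infimum of $\Gamma$ over all $\epsilon$-accurate randomized algorithms.

## III. Main Results and Discussion

### A. Interpolation and Randomized Cubature

Let $D=\binom{l+d}{d}$. Choose $D$ points of $[0,1]^d$ that maximize the absolute Vandermonde determinant of the monomials of degree at most $l$. These are known as Fekete points. The maximum is positive, and by Cramer's rule their Lagrange polynomials are bounded by $1$ in absolute value on the cube.

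For $q\in\mathbb N$, partition $[0,1]^d$ into $q^d$ equal cubes and rescale these points into each one. This gives a list $\mathcal Z_q$ of $Dq^d$ labeled nodes. Let $\ell_z$ be the Lagrange polynomial of node $z$, set to zero outside its cube, and define $P_qg=\sum_{z\in\mathcal Z_q}\ell_z\,g(z)$.

**Lemma 1** (Interpolation Error)**.** *Let $A=(D+1)d^\eta/l!$. For every $\theta$, the function $g=\nabla f(\cdot;\theta)$ satisfies*
$$\sup_x\|g(x)-P_qg(x)\|\le Aq^{-\eta}.$$

For a given $q$, define the weights and the surrogate gradient
$$w^c_z=\frac1s\sum_{j=1}^s\ell_z(x^{(c,j)}),\qquad w=\frac1m\sum_{c=1}^mw^c,\qquad V(\theta)=\sum_{z}w_z\nabla f(z;\theta).$$
Client $c$ can compute $w^c$ without calling the oracle. This vector has at most $Ds$ non-zero entries, and $\|w^c\|_1\le D$. Averaging Lemma 1 over the data gives
$$\sup_\theta\|V(\theta)-\nabla F(\theta)\|\le Aq^{-\eta}.\tag{3}$$

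Let $\nu$ be a vector of weights on $\mathcal Z_q$ with $\|\nu\|_1\le D$. A *draw from $\nu$* is a random pair $(Z,\omega)$ that equals $(z,D\operatorname{sign}\nu_z)$ with probability $|\nu_z|/D$. With the remaining probability, $\omega=0$ and $Z$ is a fixed node. Thus $\mathbb E[\omega g(Z)]=\sum_z\nu_zg(z)$. A draw can be transmitted as one signed integer.

**Lemma 2** (Randomized Cubature, after [14])**.** *Given such a $\nu$ and $\bar q\in\mathbb N$, one can generate, without oracle calls, at most $(D+1)\bar q^d$ random points and coefficients with the following property. For each fixed $\theta$, the resulting linear combination of values of $g=\nabla f(\cdot;\theta)$ is an unbiased estimator of $\sum_z\nu_zg(z)$, with mean squared error at most $(AD)^2\bar q^{-2\eta-d}$.*

Both lemmas are proved in Section IV.

### B. Federated Interpolation and Cubature Algorithms

Our deterministic algorithm, $\mathsf{FedInt}$, is a federated form of [2], [4]. Each client uploads $w^c$, $p$ entries at a time. The server then runs $S$ steps of $\theta\leftarrow\theta-V(\theta)/L_1$ from $\theta=0$.

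The randomized algorithm $\mathsf{FedCub}$ has an integer parameter $N\ge N_0\triangleq\lceil(4D\kappa)^4\rceil$. It uses
$$\delta=(48\kappa\Lambda)^{-1/2},\quad q=\lceil(A/\delta)^{1/\eta}\rceil,\quad\gamma=\frac1{D\kappa\sqrt N},\quad K=\left\lceil\frac{4\log(2\kappa\Lambda)}{\log N}\right\rceil.\tag{4}$$

**Algorithm 1** ($\mathsf{FedCub}$)**.** Set $y_0=0$. In each stage $k=0,\dots,K-1$:

1. The server obtains an estimate $G$ of $\nabla F(y_k)$.
2. The server obtains draws $(Z_i,\omega_i)$ for $i=0,\dots,N-1$.
3. Starting from $\theta_0=y_k$, the server iterates
$$\theta_{i+1}=\theta_i-\gamma\Big(G+\omega_i\big(\nabla f(Z_i;\theta_i)-\nabla f(Z_i;y_k)\big)\Big)\tag{5}$$
and sets $y_{k+1}=\theta_N$.

The output is $y_K$. Every step uses fresh randomness. Step 1 has four implementations.

| Option | Computation of $G$ | Cost |
|---|---|---|
| G1 | Clients upload their exact local gradients, and the server averages them. | $s+\phi m$ |
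| G2 | The server evaluates $V(y_k)$. | $Dn$ |
| G3 | The server applies Lemma 2 to $w$ with $\bar q=\lceil(AD/\delta)^{2/(2\eta+d)}\rceil$ and divides the points among the clients, who upload partial sums. | $\lceil(D+1)\bar q^d/m\rceil+\phi m$ |
| G4 | Each client independently applies Lemma 2 to $w^c$ with $\bar q=\lceil(AD/(\delta\sqrt m))^{2/(2\eta+d)}\rceil$ and uploads the result, and the server averages. | $(D+1)\bar q^d+\phi m$ |

The algorithm runs in one of two modes.

**Pooled mode.** The clients first upload their weights, either as full vectors or as lists of label–value pairs, whichever is shorter. Step 1 uses the cheapest of G1, G2, and G3. In step 2, the server draws independently from $w$.

**Local mode.** The weights stay with the clients. Step 1 uses the cheaper of G1 and G4. In step 2, the server picks clients $c_0,\dots,c_{N-1}$ independently and uniformly, and uses a fresh draw from $w^{c_i}$ in iteration $i$. If $N^3>m$, every client uploads $N$ draws. If $N^3\le m$, every client uploads one draw, and the server skips the stage (setting $y_{k+1}=y_k$) if it picked some client twice.

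As in [1], clients transmit statistics of their data, and no formal privacy guarantee is claimed. In particular, a sample that is alone in its cube can be located from the weights. $\mathsf{FedInt}$ needs only the sum of the uploads, so it is compatible with secure aggregation.

### C. Federated Oracle Complexity of the Algorithms

**Theorem 1** (Federated Oracle Complexity of $\mathsf{FedInt}$)**.** *Suppose assumptions 1–3 hold and $F(0)-F_*\le\Delta$, where $\Delta\ge\epsilon$. Let*
$$q=\lceil(A^2\Lambda)^{1/(2\eta)}\rceil,\qquad r=Dq^d,\qquad S=\lceil\kappa\log(2\Delta/\epsilon)\rceil.$$
*Then $\mathsf{FedInt}$ returns $\hat\theta$ with $F(\hat\theta)-F_*\le\epsilon$, and*
$$\Gamma(\mathsf{FedInt})=rS+\phi m\lceil r/p\rceil.$$

As with $\mathsf{FedLRGD}$, the number of uploads does not grow with $L_1$. Any training samples held by the server can be included in $w$ at no cost. If $\eta=\Theta(d)$, then $D\le2^{l+d}$ and $A^{1/\eta}=O(1)$, so $r\le e^{O(d)}\Lambda^{d/(2\eta)}$. The prefactor is $n^{o(1)}$ whenever $d=o(\log n)$.

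To state the sharp results, define
$$W\triangleq\max\left\{\min\{n,\phi m\},\ \frac{\min\{n,\Lambda^a\}}{m}\right\},\qquad\Psi\triangleq\phi m+W\left(1+\frac{\log\Lambda}{\log(2W)}\right).\tag{6}$$

**Theorem 2** (Federated Oracle Complexity of $\mathsf{FedCub}$)**.** *Both modes are $\epsilon$-accurate for every $N\ge N_0$. For suitable $N$, the following bounds hold.*

*(a) The pooled mode has*
$$\Gamma\lesssim\Psi+\frac{\phi m}{p}\min\{s,\Lambda^{d/(2\eta)}\}.$$

*(b) With $W'=\phi m+\min\{s,(\Lambda/m)^a\}$, the local mode has*
$$\Gamma\lesssim W'\left(1+\frac{\log\Lambda}{\log(2W'/\phi)}\right).$$

*(c) If $m\ge N_0^3$, the local mode with option G1 has*
$$\Gamma\le(s+3\phi m)\left(1+\frac{16\log(2\kappa\Lambda)}{\log m}\right).$$

Theorems 1 and 2 are proved in Section V. In part (c), clients call the oracle only at their own samples, and the server calls it only at nodes fixed in advance.

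### D. Minimax Federated Oracle Complexity

**Theorem 3** (Lower Bound)**.** *Let $\kappa>1$. For all $m,s,p\ge1$, every $\epsilon$-accurate randomized algorithm has $\Gamma\ge\phi m$ and $\Gamma\gtrsim\Psi$. This remains true if uploads have unlimited length and the oracle also returns $f(x;\theta)$.*

The proof is in Section VI. Its main construction hides the minimizer in a sequence of nested intervals. The position of each interval is determined by a sum of independent digits, one stored at each of many data locations. To pass to the next interval, either one party must read all the digits or the parties must communicate.

**Theorem 4** (Minimax Complexity)**.** *If $\kappa>1$, then $\Gamma^*\asymp\Psi$. In particular, if $n\ge\max\{\phi m,\Lambda^a\}$, then*
$$\Gamma^*\asymp\phi m\left(1+\frac{\log\Lambda}{\log(2\phi m)}\right)+\frac{\Lambda^{d/(2\eta+d)}}{m}.\tag{7}$$
*The order $\Psi$ is attained by $\mathsf{FedCub}$, exactly as described above, in each of these cases:*

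*(i) $p\ge\min\{s,\Lambda^{d/(2\eta)}\}$;*

*(ii) $\phi\le s\le C\phi m$ and $\phi\le m^C$, where the implied constant may also depend on $C\ge1$.*

*Proof.* The lower bound is Theorem 3, and case (i) follows from Theorem 2(a). In case (ii), both $W$ and $W'$ have order $\phi m$, and $\log(2W'/\phi)\ge\log(2m)\gtrsim\log(2W)$. So Theorem 2(b) applies.

For general $p$, the model allows any real vector as a message. A client can therefore encode all its weights in one coordinate, by interleaving digits. The initial transfer in the pooled mode then takes one upload, which removes the last term of Theorem 2(a).

Finally, let $n\ge\max\{\phi m,\Lambda^a\}$. If $W=\phi m$, then (7) is immediate. Otherwise $W=\Lambda^a/m\ge\phi m$, so $\Lambda^a\le W^2$ and $\log\Lambda\lesssim\log(2W)$. Both $\Psi$ and the right side of (7) then have order $W$. ∎

Digit packing is legitimate in the model but is not a realistic form of communication, which is why we single out cases (i) and (ii). Case (i) includes the overparametrized regime $p\ge n$. For constant $\mu$ and $L_2$, it also holds up to constants whenever $\epsilon\ge p^{1-2\eta/d}$. Under the smoothness $\eta>4d$ required in [1], this covers all $\epsilon\ge p^{-7}$.

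### E. Comparison to Earlier Algorithms

**Proposition 1** (Comparison with $\mathsf{FedLRGD}$)**.** *Let $m\to\infty$ with the unnormalized constants $\mu,L_1,L_2$ fixed. Suppose $s=O(\phi m)$, $\eta+d=o(\log m)$, and $p,\phi,1/\epsilon\le m^{O(1)}$. Then $\Gamma^*=\Theta(\phi m)$, and $\mathsf{FedCub}$ attains this with $O(1)$ uploads.*

For polynomially bounded $p$ and $\phi$, these conditions include the regime of [1, Proposition 1]. The bound there is $O(\phi m(p/\epsilon)^\xi)$ for a constant $\xi>0$.

Formula (6) also shows when smoothness in the data helps. If $s=O(\phi m)$, then $W$ has order $\min\{n,\phi m\}$, so for fixed $d,\eta,\kappa$ smoothness affects only constants. With larger local data sets, the gain can be polynomial. For example, take $\eta=d$, $\phi=O(1)$, $s=m^8$, $p=m^5$, and $\Lambda=m^9$. Then $\Gamma^*\asymp m^2$. Methods that make full passes cost at least $m^8$. Interpolation as in [2]–[4] costs at least order $m^{3.5}$, even with its grid divided evenly among the clients.

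**Proposition 2** (Single-Machine Complexity)**.** *Let $\kappa>1$ and $Q=\min\{n,\Lambda^a\}$. On one machine holding all the data, the optimal randomized number of oracle calls has order*
$$Q\left(1+\frac{\log\Lambda}{\log(2Q)}\right).$$
*Deterministic algorithms need $\gtrsim\min\{n,\Lambda^{d/(2\eta)}\}$ calls.*

Thus the exponent in [2]–[4] can be improved, but only by randomization. For small $\epsilon$ and fixed $\kappa>1$, the proposition also extends the $n\log(1/\epsilon)/\log n$ lower bound of [8] to all randomized gradient algorithms.

## IV. Analysis of Interpolation and Randomized Cubature

### A. Proof of Lemma 1

Fix a cube with center $x_0$, and let $T$ be the coordinatewise Taylor polynomial of $g$ of degree $l$ at $x_0$. Taylor's theorem, assumption 3, and the multinomial theorem give
$$|g_i(x)-T_i(x)|\le p^{-1/2}\|x-x_0\|_1^{\eta-l}\sum_{|v|=l}\frac{|(x-x_0)^v|}{v!}=\frac{\|x-x_0\|_1^\eta}{\sqrt p\,l!}.$$
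Hence $\|g-T\|\le(d/q)^\eta/l!$ on the closed cube. Interpolation reproduces $T$, so on this cube
$$g-P_qg=(g-T)-\sum_z\ell_z\,(g-T)(z).$$
The sum has $D$ terms and $|\ell_z|\le1$, which gives the claim. ∎

### B. Proof of Lemma 2

Take $\bar q^d$ independent draws from $\nu$, and form
$$\sum_z\nu_z(P_{\bar q}g)(z)+\frac1{\bar q^d}\sum_{i=1}^{\bar q^d}\omega_i\,(g-P_{\bar q}g)(Z_i).$$
This is a linear combination of values of $g$ at $\mathcal Z_{\bar q}$ and at the $Z_i$. Its coefficients do not depend on $g$, and its mean is $\sum_z\nu_zg(z)$. By Lemma 1, each of the independent random summands has norm at most $DA\bar q^{-\eta}$. Their average therefore has variance at most $(AD)^2\bar q^{-2\eta-d}$. ∎

## V. Analysis of the Federated Algorithms

### A. Proof of Theorem 1

By (3), $\|V-\nabla F\|^2\le\epsilon$ everywhere. We use the standard inexact descent argument [17]. For $\theta^+=\theta-V(\theta)/\kappa$, smoothness gives
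$$F(\theta^+)\le F(\theta)-\frac{\|\nabla F(\theta)\|^2}{2\kappa}+\frac{\|V(\theta)-\nabla F(\theta)\|^2}{2\kappa}.$$
Strong convexity gives $\|\nabla F(\theta)\|^2\ge2(F(\theta)-F_*)$. Hence
$$F(\theta^+)-F_*\le(1-1/\kappa)(F(\theta)-F_*)+\epsilon/(2\kappa).$$
After $S$ steps, the gap is at most $e^{-S/\kappa}\Delta+\epsilon/2\le\epsilon$. The weights take $\lceil r/p\rceil$ uploads, and each step takes $r$ calls. ∎

### B. Proof of Theorem 2

By (3) and (4), $\|V-\nabla F\|\le\delta$ everywhere. Since the weights have signs, $V$ need not be the gradient of a convex function. The next lemma uses only the strong convexity of $F$.

**Lemma 3** (Contraction in One Stage)**.** *Fix $y_k=y$ and $G$. Let $(Z_i,\omega_i)$ be independent, with $|\omega_i|\le D$ and $\mathbb E[\omega_i\nabla f(Z_i;\theta)]=V(\theta)$ for every $\theta$. If $N\ge N_0$, then iteration (5) satisfies*
$$\mathbb E\|\theta_N-\theta^\star\|^2\le\frac{3D\kappa}{\sqrt N}\|y-\theta^\star\|^2+3E^2,\qquad E\triangleq\|G-\nabla F(y)\|+2\delta.$$

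*Proof.* Let $\rho_i=\|\theta_i-\theta^\star\|$. Given the past, the direction in (5) has mean
$$G+V(\theta_i)-V(y)=\nabla F(\theta_i)+e_i,\qquad\|e_i\|\le E.$$
Its conditional variance is at most $D^2\kappa^2\|\theta_i-y\|^2\le2D^2\kappa^2(\rho_i^2+\rho_0^2)$. Also, $\langle\nabla F(\theta_i),\theta_i-\theta^\star\rangle\ge\rho_i^2$ and $\|\nabla F(\theta_i)\|\le\kappa\rho_i$. Expanding the square gives
$$\mathbb E[\rho_{i+1}^2\mid\theta_i]\le(1-2\gamma)\rho_i^2+2\gamma E\rho_i+2\gamma^2\big(\kappa^2\rho_i^2+E^2+D^2\kappa^2(\rho_i^2+\rho_0^2)\big).$$
We have $2E\rho_i\le\rho_i^2/2+2E^2$, and $N\ge N_0$ implies $\gamma\le1/(8D^2\kappa^2)$. Therefore
$$\mathbb E[\rho_{i+1}^2\mid\theta_i]\le(1-\gamma)\rho_i^2+3\gamma E^2+2\gamma^2D^2\kappa^2\rho_0^2.$$
Iterating, and using $(1-\gamma)^N\le1/(\gamma N)$, we obtain
$$\mathbb E\rho_N^2\le\left(\frac1{\gamma N}+2\gamma D^2\kappa^2\right)\rho_0^2+3E^2.$$
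Substituting $\gamma$ from (4) completes the proof. ∎

*Accuracy.* Option G1 is exact, and G2 has error at most $\delta$. By Lemma 2, G3 and G4 have mean $V(y_k)$ and variance at most $\delta^2$. For G4, this uses independence across clients. In all cases $\mathbb E\|G-\nabla F(y_k)\|^2\le2\delta^2$, so
$$\mathbb E[E^2]\le(2+\sqrt2)^2\delta^2\le12\delta^2.$$

Lemma 3 applies directly in the pooled mode, and in the local mode when $N^3>m$. In the remaining case, couple the stage with an ideal one in which every client supplies as many independent draws as requested. The two agree unless a client is picked twice. That event is independent of $y_k$ and has probability at most $N^2/(2m)\le1/N$. Skipping thus adds at most $1/N$ to the contraction factor.

Since $4D\kappa/\sqrt N\le N^{-1/4}\le1/4$, in every case
$$\mathbb E\|y_{k+1}-\theta^\star\|^2\le N^{-1/4}\,\mathbb E\|y_k-\theta^\star\|^2+36\delta^2.$$
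It follows from (4) that
$$\mathbb E[F(y_K)]-F_*\le\frac\kappa2\big(2N^{-K/4}+48\delta^2\big)\le\frac1\Lambda.$$

*Part (a).* The initial transfer takes $\lceil\min\{Dq^d,2Ds\}/p\rceil$ uploads, and $q^d\lesssim\Lambda^{d/(2\eta)}$. Choose $N=\max\{N_0,\lceil2W\rceil\}$. Step 3 then costs $2N\lesssim W$.

If $n\le\phi m$, option G2 costs $Dn\lesssim W$. Otherwise $W\ge\phi m$, and the cheaper of G1 and G3 costs
$$\lesssim\phi m+\min\{s,\Lambda^a/m\}\le2W.$$
Finally, $K\lesssim1+\log\Lambda/\log(2W)$. Adding these costs proves (a).

*Part (b).* Choose $N=\max\{N_0,\lfloor m^{1/3}\rfloor,\lceil W'/(\phi m)\rceil\}$. Option G4 has $\bar q^d\lesssim1+(\Lambda/m)^a$, so step 1 costs $\lesssim W'$. Step 3 costs $2N\lesssim W'$.

If $N^3\le m$, step 2 takes one upload. Otherwise $N=\max\{N_0,\lceil W'/(\phi m)\rceil\}$, and step 2 costs at most $N\phi m\lesssim W'$.

Since $m<(N+1)^3\le N^4$ and $W'/(\phi m)\le N$, we have $2W'/\phi\le N^6$. Hence $K\lesssim1+\log\Lambda/\log(2W'/\phi)$, which proves (b).

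*Part (c).* Choose $N=\lfloor m^{1/3}\rfloor\ge N_0$. A stage costs at most $s+2\phi m+2N\le s+3\phi m$. Also $\log N\ge\frac14\log m$, so $K\le1+16\log(2\kappa\Lambda)/\log m$. ∎

## VI. Analysis of the Lower Bound

### A. A Family of Hard Instances

Let $u=p^{-1/2}(1,\dots,1)^{\mathrm T}$. Fix a smooth function $\psi$ with compact support in $(0,1)^d$, with values in $[0,1]$, and with value $1$ at the center.

Given an integer $1\le N\le n$, choose $N$ cubes of the partition with $q=\lceil N^{1/d}\rceil$. Let $\psi_1,\dots,\psi_N$ be the rescaled copies of $\psi$ on these cubes. Place $\lfloor n/N\rfloor$ samples at each of their centers. Place the remaining samples at the origin, where every $\psi_j$ vanishes, and assign the samples to clients in any fixed way. Each center has empirical mass
$$\pi=\lfloor n/N\rfloor/n\in[1/(2N),1/N].$$

We consider losses of the form
$$f(x;\theta)=\frac\lambda2\|\theta\|^2-\sum_{j=1}^N\psi_j(x)\,U_j(u^{\mathrm T}\theta),\tag{8}$$
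for which $F(\theta)=\frac\lambda2\|\theta\|^2-\pi\sum_jU_j(u^{\mathrm T}\theta)$. An oracle answer involves at most one $U_j$, and the index $j$ is determined by the queried $x$.

**Lemma 4** (Admissibility)**.** *There is $c_0=c_0(d,\eta)\in(0,1]$ with the following property. Let $h=c_0N^{-\eta/d}$ and $\lambda\in[1,\kappa]$. If the $U_j$ are smooth, $|U_j'|\le h$, and $|U_j''|\le\min\{\lambda-1,\kappa-\lambda\}$, then the instance is admissible.*

*Proof.* The bumps have disjoint supports, so the Hessian of (8) in $\theta$ has eigenvalues in $[1,\kappa]$. Also, $F(0)-F_*\le\|\nabla F(0)\|^2/2\le h^2/2\le1$.

Each coordinate of $\nabla f(\cdot;\theta)$ is a constant minus $p^{-1/2}\sum_j\beta_j\psi_j$, with $|\beta_j|\le h$. For some $C=C(d,\eta)$, the derivatives of order $l$ of $\sum_j\beta_j\psi_j$ are bounded by $Chq^l$ and are $Chq^{l+1}$-Lipschitz. Their increments are therefore at most
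$$2Chq^l\min\{1,q\|x-x'\|_1\}\le2Chq^\eta\|x-x'\|_1^{\eta-l}.$$
Since $q\le2N^{1/d}$, a small enough $c_0$ makes $2Chq^\eta\le1$. ∎

### B. One Upload and One Integration

**Lemma 5** (Basic Lower Bounds)**.** *Every $\epsilon$-accurate algorithm has $R\ge1$ and $\Gamma\gtrsim\phi m+W$.*

*Proof.* Consider $f(x;\theta)=\frac12\|\theta\|^2-x_1u^{\mathrm T}\theta$, with either $x_1=0$ for all samples or $x_1=1$ for all samples. Both instances are admissible, and their minimizers are $0$ and $u$. Without an upload, the output has the same law on both. The two gaps sum to at least $1/4$, so one expected gap is at least $1/8>1/\Lambda$. Thus $R\ge1$.

Next we use the random-sign argument of [14]. Let $N=\min\{n,\lfloor(c_0^2\Lambda/32)^a\rfloor\}$. If $N=0$, then $\Lambda^a\lesssim1$, so $W\lesssim\phi m$ and we are done.

Otherwise, take $\lambda=1$ and $U_j(t)=h\sigma_jt$ in (8), with independent uniform signs $\sigma_j$. Then $\theta^\star=\pi h(\sum_j\sigma_j)u$. Suppose $(m+1)b\le N/2$. Given the algorithm's randomness and all oracle answers, at least $N/2$ signs remain independent and uniform. Hence
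$$\mathbb E[F(\hat\theta)-F_*]\ge\frac12\pi^2h^2\frac N2\ge\frac{c_0^2}{16}N^{-1/a}\ge\frac2\Lambda,$$
which is a contradiction. So $b\gtrsim\min\{n,\Lambda^a\}/m$. Together with $\Gamma\ge\phi m$, this proves the lemma. ∎

### C. Nested Intervals

An *$H$-block protocol* has $m$ machines that know all the data and share their randomness. In each of $H$ blocks, every machine makes at most $N$ adaptive calls without communicating. The machines pool all their information after each block, and produce an output after the last one.

Nested intervals are a classical tool for oracle lower bounds [18], and comparison with a truncated instance is also standard (cf. [10], [11]). The additional device here is to share the position of each interval among all $N$ bumps.

Fix a smooth $\chi$ with compact support in $(-1,1)$ and $\chi(t)=t$ on $[-\frac12,\frac12]$. Let $C_\chi=\max\{\|\chi'\|_\infty,\|\chi''\|_\infty\}\ge1$, and set
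$$\lambda=\frac{\kappa+1}2,\qquad\beta=\frac{\min\{1/4,(\kappa-1)/2\}}{C_\chi},\qquad M=8mN,\qquad\zeta=\frac{\pi\beta}{4\lambda M}.$$

**Lemma 6** (Number of Blocks)**.** *Let $\kappa>1$, and let $J\in\mathbb N$ satisfy $h^2\zeta^{2J}\ge4/\Lambda$. Then every $\epsilon$-accurate $H$-block protocol has $H\ge3J/4$.*

*Proof.* **Construction.** For $k\in[J]$ and $j\in[N]$, let the digits $v_{k,j}$ be independent and uniform on $\{1/M,2/M,\dots,1\}$. We call $k$ the level. Define
$$\rho_k=h\zeta^{k-1},\qquad t_1=0,\qquad t_{k+1}=t_k+\frac{\pi\beta\rho_k}{\lambda}\sum_{j=1}^Nv_{k,j}.$$
For $k\in[J+1]$, let $I_k=(t_k-\rho_k,t_k+\rho_k)$. In (8), take
$$U_j(t)=\sum_{k=1}^J\beta v_{k,j}\rho_k^2\,\chi\!\left(\frac{t-t_k}{\rho_k}\right).\tag{9}$$

Since $|t_{k+1}-t_k|\le\rho_k/4$ and $\rho_{k+1}\le\rho_k/4$, the interval $I_{k+1}$ lies in the middle half of $I_k$. The $k$th term of (9) is linear on that middle half and is supported in $I_k$. So at each $t$, at most one term has a non-zero second derivative. It follows that
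$$|U_j''|\le\beta C_\chi\le\frac{\kappa-1}2,\qquad|U_j'|\le\beta C_\chi\sum_k\rho_k\le h.$$
By Lemma 4, every realization is admissible.

We need three further facts.

1. All terms of (9) are linear near $t_{J+1}$, so $\pi\sum_jU_j'(t_{J+1})=\lambda t_{J+1}$. Hence $\theta^\star=t_{J+1}u$.
2. Let $f^{(k)}$ be the loss with only levels $1,\dots,k$ retained. The interval $I_{k+1}$ depends only on those levels. The oracles for $f$ and $f^{(k)}$ agree whenever $u^{\mathrm T}\theta\notin I_{k+1}$.
3. Varying one digit of level $k$, with all other digits fixed, moves $t_{k+1}$ in steps of $\pi\beta\rho_k/(\lambda M)=4\rho_{k+1}$. The $M$ resulting intervals $I_{k+1}$ are therefore disjoint.

**Hitting times.** Treat the output as a call in an extra block $H+1$. Say that a call *hits* $I_k$ if $u^{\mathrm T}\theta\in I_k$. Let $\tau_k$ be the first block in which some call hits $I_k$, or $\infty$ if there is none. Then $\tau_1\le\dots\le\tau_{J+1}$.

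By fact 1, an output that misses $I_{J+1}$ has gap at least $\rho_{J+1}^2/2\ge2/\Lambda$. Markov's inequality gives
$$\mathbb P(\tau_{J+1}<\infty)\ge1/2.\tag{10}$$

**Ties are unlikely.** We claim that
$$\mathbb P(\tau_{k+1}=\tau_k<\infty)\le1/8\qquad\text{for every }k\in[J].\tag{11}$$
Condition on the protocol's randomness and on all levels below $k$. By fact 2, each machine's calls agree with those made against $f^{(k-1)}$ throughout the blocks before $\tau_k$. Within block $\tau_k$, they agree up to and including that machine's first hit of $I_k$. Thus $\tau_k$ is now determined. If it is finite, so is the state of every machine at the start of block $\tau_k$. The digits of level $k$ are still independent and uniform.

Fix one machine, and run it for one block from this state against $f^{(k)}$. By fact 2, this run agrees with the real one up to and including its first hit of $I_{k+1}$. It therefore suffices to bound the probability of a hit in this run.

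Each answer from $f^{(k)}$ depends on at most one digit of level $k$. Reveal that digit after the call. Before any of the machine's at most $N$ calls, at most $N-1$ digits have been revealed. The call is determined by the revealed digits, and the other digits are conditionally independent and uniform. Condition further on all but one of the unrevealed digits. By fact 3, the call hits $I_{k+1}$ with probability at most $1/M$.

A union bound over at most $mN$ calls proves (11).

**Counting ties.** If $\tau_{J+1}<\infty$, then all $\tau_k$ lie in $[H+1]$. At least $J-H$ of the $J$ consecutive pairs are then tied. Taking expectations and using (10) and (11), we get either $H\ge J$ or $(J-H)/2\le J/8$. In both cases $H\ge3J/4$. ∎

### D. Proof of Theorem 3

Lemma 5 gives $\Gamma\ge\phi m$. Now choose
$$N=\big\lceil\max\{\min\{n,\phi m\},\min\{n,\Lambda^a\}\}\big\rceil\le n.$$
Since $m\le W$ and $N\le2W^2$, there is $C_1=C_1(d,\eta,\kappa)$ such that
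$$\log(4/h^2)\le C_1\log(2W),\qquad2\log(1/\zeta)\le C_1\log(2W).$$
Let $X=\log\Lambda/(C_1\log(2W))$. If $X<6$, then $\Psi\lesssim\phi m+W$, and Lemma 5 suffices. Otherwise, put $J=\lfloor X\rfloor-1$. Then $J\ge\max\{4,X/2\}$ and $h^2\zeta^{2J}\ge4/\Lambda$. By Lemma 6, every $\epsilon$-accurate block protocol has $H-1\ge J/2$.

We convert the federated algorithm into a block protocol in two ways.

*First conversion.* The uploads divide the schedule into at most $R+1$ stretches, during which the server receives nothing. Consider a stretch whose budgets $b_t$ sum to $b'$. Machine $c$ can reproduce the server's calls and broadcasts, and then reproduce client $c$. This takes at most $2b'$ calls and no communication, so it fits in $\lceil2b'/N\rceil$ blocks. Thus $H\le R+1+2b/N$, which gives $R+2b/N\ge J/2$. Consequently,
$$\Gamma\ge\min\{\phi m,N/2\}\frac J2\ge\frac J4\min\{n,\phi m\}.$$

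*Second conversion.* One machine can reproduce the entire algorithm with $(m+1)b$ calls. Thus $H\le1+(m+1)b/N$, which gives
$$\Gamma\ge b\ge\frac{NJ}{2(m+1)}\ge\frac J4\cdot\frac{\min\{n,\Lambda^a\}}m.$$

Together, these bounds give $\Gamma\ge WJ/4\gtrsim W\log\Lambda/\log(2W)$. With Lemma 5, we conclude that $\Gamma\gtrsim\Psi$. No step restricted the length of an upload, and every statement about oracle answers also holds for function values. ∎

## VII. Conclusion

We determined the minimax federated oracle complexity of ERM with losses that are Hölder smooth in the data, for fixed $d$, $\eta$, and $\kappa>1$. The polynomial number of communication rounds in [1] is unnecessary, as are the auxiliary hypotheses used there. For large data sets, the optimal cost is a term of order $\phi m(1+\log\Lambda/\log(2\phi m))$ plus the cost of one randomized integration shared among the clients.

Three questions remain open. Our bounds are not sharp in $\kappa$. If messages have a bounded number of bits and $p$ is small, Theorem 2 does not always match Theorem 3. Finally, we do not know how a formal privacy constraint would change the complexity.

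## Appendix: Proofs of the Comparison Results

*Proof of Proposition 1.* Since $D\le2^{l+d}=m^{o(1)}$ and $\kappa$ is fixed, we have $m\ge N_0^3$ for large $m$. Also $\log\Lambda=O(\log m)$. Theorem 2(c) then gives $\Gamma=O(\phi m)$, with $O(1)$ stages of two uploads each. The bound $R\ge1$ in Lemma 5 holds for all $d$, $\eta$, and $\kappa$, so $\Gamma^*\ge\phi m$. ∎

*Proof of Proposition 2.* Take $m=\phi=1$, so that $W=Q$. The proof of Theorem 2(a) bounds the number of oracle calls by a constant times $\Psi$, since transferring weights uses none. This proves the upper bound.

Conversely, a single-machine algorithm with $b$ calls gives a federated algorithm with $\Gamma=b+1$, in which the client runs it and uploads the answer. At least one call is needed to distinguish the losses $\frac12\|\theta\|^2\pm u^{\mathrm T}\theta$. Hence $b\ge\Gamma/2\gtrsim\Psi$ by Theorem 3.

For a deterministic algorithm, let $N=\min\{n,\lfloor(c_0^2\Lambda/64)^{d/(2\eta)}\rfloor\}$. If $N=0$, the claim follows from $b\ge1$. Otherwise, run the algorithm on (8) with $\lambda=1$ and all $U_j=0$, and suppose it makes at most $N/2$ calls. On all unvisited bumps, set $U_j(t)=ht$ to obtain one instance and $U_j(t)=-ht$ to obtain another. The algorithm has the same output on both, while their minimizers are at least $\pi hN\ge h/2$ apart. One gap is therefore at least $h^2/32\ge2/\Lambda$, which is a contradiction. ∎
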